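# Optimal Regret at High Service Levels for Inventory Systems with Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi and Duenyas (2020) proved an $O(\sqrt T)$ regret bound for backlogging inventory systems with censored random capacity. Their bound is proportional to the backlogging cost $b$, and we determine how far this dependence can be improved. Let $h$ be the holding cost and $L=\log(1+b/h)$. We assume that demands and capacities are i.i.d. and bounded, and that the firm chooses its initial stock. The firm also knows positive lower bounds $\mu$ on the mean spare capacity and $\kappa$ on the mean capacity shortage. For fixed, sufficiently small $\mu$ and $\kappa$, and for large $L$ and $T/L$, the minimax regret is
$$\Theta\big(hL\sqrt T+hL^2\log(T/L)\big).$$
Cycle-gradient algorithms cannot attain this rate: their worst-case regret stays linear in $T$ up to horizons of order $b/(hL)$. If $\kappa$ varies with $b$, the best coefficient of $\sqrt T$ is subpolynomial in $b/h$ exactly when $\kappa L\to\infty$.

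*Key words:* inventory; random capacity; service level; minimax regret; rare events

## 1. Introduction

Shortages are often far more expensive than stock. A firm with holding cost $h$ and backlogging cost $b$ should then be out of stock in only about a fraction $h/(h+b)$ of its periods. If it has to learn its inventory target, it is trying to control the probability of an event that it seldom sees. In the newsvendor problem this difficulty is unavoidable, and the data needed for a given relative accuracy grow at least linearly in $b/h$ (Cheung and Simchi-Levi 2019).

An unknown production capacity appears to make matters worse. Shortages persist over several periods, and the capacity is hidden whenever an order is filled. Chen, Shi and Duenyas (2020), henceforth CSD, handle both problems with their DRC algorithm, which takes one gradient step per production cycle. They prove a regret bound $K\sqrt T$ in which $K$ grows at least linearly in $b$ (their Remark 1). They show that the order $\sqrt T$ is tight by appeal to the uncapacitated newsvendor.

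We show that the newsvendor is a poor guide once the capacity binds. A stockout at a high inventory level then results from a long run of ordinary periods in which demand outpaces capacity. Its probability can be inferred from ordinary periods, and the dependence of the regret on $b/h$ becomes logarithmic.

### 1.1. Main Results and Connections to Prior Work

We use the model of CSD with an added condition: the mean of $(D-U)^+$ is at least $\kappa>0$, where $D$ is demand and $U$ is capacity. The firm knows $\kappa$ and a lower bound $\mu>0$ on the mean of $U-D$. As in DRC, it sets its initial stock. Normalize $h=1$ and put $L=\log(1+b)$. We obtain three results.

1. **The minimax regret (Theorem 1).** An algorithm that never salvages has regret $O(L\sqrt T+L^2\log(2+T/L))$. For small fixed $\mu,\kappa$ and large $L$ and $T/L$, we prove a matching lower bound. It covers all policies, even those that see each capacity before ordering. The optimal holding and backlogging cost is of order $L$ per period. Hence the relative regret is $\Theta(1/\sqrt T)$, uniformly in $b$, once $T\ge L^2\log^2L$.

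2. **A lower bound for gradient methods (Theorem 2).** For large $b$, an algorithm that learns only from cycle lengths and stockout indicators has worst-case regret $\Omega(LT)$ for horizons from order $L$ to order $b/L$. No choice of step sizes brings DRC close to the optimal rate.

3. **How much the capacity must bind (Theorem 3).** If $\kappa$ is of order $1/L$, every policy has linear worst-case regret at a horizon polynomial in $b$. Together with Theorem 1, this locates the threshold at $\kappa\asymp1/L$.

The main tool for the minimax lower bound is a price on wasted capacity. It lets us compare arbitrary policies across instances, including policies that are not of base-stock type. The term $L^2\log(T/L)$ reflects an asymmetry: a target that is too high has a linear cost, while one that is too low has an exponential cost. Our algorithm responds with a safety margin of order $L^2/n$ after $n$ observations, and the lower bound shows that the total cost of this margin cannot be avoided.

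### 1.2. Relevant Literature

**Learning in inventory systems.** CSD is the closest work, and it builds on the gradient method of Huh and Rusmevichientong (2009). Cheung and Simchi-Levi (2019) give polynomial sample bounds for finite-horizon problems with known capacities. Besbes and Mouchtaki (2023) characterize the minimax relative regret of the newsvendor, which deteriorates as the service level approaches one; see also the survey of Chen and Ma (2024). Chen, Jiang, Zhang and Zhou (2022) study uncertain supply with lost sales. We know of no earlier nonparametric regret bound for a capacitated system that is polylogarithmic in $b/h$, or of a matching lower bound.

**Rare events in queues and inventories.** Tayur (1993) expresses capacitated base-stock costs through the shortfall distribution. Glasserman (1997) uses its exponential tail to show that optimal stocks grow logarithmically when the distributions are known. Our Lemma 1 is a version of these classical Cramér–Lundberg estimates.

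The statistical idea of extrapolating a light tail is also known. Glynn and Torres (1996) show that estimating a queue's tail at level $y$ by counting exceedances takes time exponential in $y$. Glynn and Torres (1997) find a time scale of $y^2$ in parametric models. Huang, Lam and Liu (2024) contrast light- and heavy-tailed inputs for sums. Conservative corrections appear in Zellner (1986) for linear-exponential losses and in Ganesh et al. (1998) for network management. Our contribution concerns the control problem, where the data are censored, the stock cannot be raised at will, and every period's cost counts.

### 1.3. Organization and General Notation

Section 2 states the model, Section 3 studies the clairvoyant policy, and Section 4 gives the algorithm. Section 5 determines the minimax regret. Section 6 proves Theorems 2 and 3, and Section 7 concludes.

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, and use $\wedge$ and $\vee$ for minimum and maximum. The letter $C$ denotes a positive constant that may change from line to line. It may depend on $\mu$, $\kappa$ and the production cost $c$, but not on $b$, $T$, the instance or the policy. In Lemmas 1–4 and Proposition 1, every such constant is independent of $c$ and bounded by a fixed polynomial in $1/\mu$ and $e^{1/\kappa}$.

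## 2. Inventory Control with a Binding Random Capacity

The firm enters period $t$ with inventory $x_t$. An order of size $q_t$ yields $q_t\wedge U_t$ units at cost $c\ge0$ each, and the firm observes only this output. It may also salvage stock for $\theta\le c$ per unit. The resulting inventory is $y_t\le x_t+U_t$. The demand $D_t$ is then observed, and the period ends with inventory $z_t=x_{t+1}=y_t-D_t$.

We normalize $h=1$, assume $b\ge c\vee2$, and set
$$B=1+b,\qquad L=\log B.$$
The holding and backlogging cost is $\ell(z_t)$, where $\ell(z)=z^++bz^-=z+Bz^-$.

**Assumption 1.** The sequences $(D_t)$ and $(U_t)$ are independent of each other, and each is i.i.d. with values in $[0,1]$. For known $\mu,\kappa\in(0,1)$,
$$\mathbb E[U-D]\ge\mu,\qquad \mathbb E(D-U)^+\ge\kappa .$$

Let $\mathcal P(\mu,\kappa)$ be the set of these instances. We allow atoms; Remark 2 treats the continuous distributions assumed by CSD.

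Let $S_k$ be a random walk with $S_0=0$ and steps distributed as $X=D-U$. The stationary shortfall is $W=\sup_{k\ge0}S_k$. Put $Z=W+D$, with $D$ independent of $W$, and $H(s)=\mathbb P(Z>s)$. Base-stock level $s$ has long-run average cost $c\,\mathbb ED+g(s)$, where
$$g(s)=\mathbb E\,\ell(s-Z)=s-\mathbb EZ+B\int_s^\infty H(u)\,du. \tag{1}$$
The convex function $g$ has right derivative $1-BH$. It attains its minimum $g^*$ at $s^*=\min\{s:H(s)\le1/B\}$. This base-stock policy is the clairvoyant optimum (Ciarallo et al. 1994; CSD, Section 3).

As in Step 0 of DRC, the firm chooses $x_1\in[0,\bar s]$. We take $\bar s=1+L/\mu$, which bounds $s^*$ by Lemma 1. The regret and the minimax regret are
$$R_T=\mathbb E[\text{total cost in periods }1,\dots,T]-T(c\,\mathbb ED+g^*),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{\mathcal P(\mu,\kappa)}R_T .$$

Production cost net of salvage is at least $c(\sum_{t\le T}D_t+z_T-x_1)$, with equality if nothing is salvaged. Since $cz+\ell(z)\ge0$, every policy satisfies
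$$R_T\ge\sum_{t=1}^{T-1}\mathbb E\,\ell(z_t)-Tg^*-c\bar s. \tag{2}$$

Let $\mathcal F_t$ be generated by $D_1,\dots,D_{t-1}$, $U_1,\dots,U_t$ and the policy's randomization. An *informed* policy may choose any $\mathcal F_t$-measurable $y_t\le x_t+U_t$. Every ordinary policy is informed.

Put $X_t=D_{t-1}-U_t$ and $S_{u,t}=X_{u+1}+\dots+X_t$. The steps after time $u$ are i.i.d. copies of $X$, independent of $\mathcal F_u$. Every informed policy obeys
$$y_t\le y_u-S_{u,t}\qquad(u\le t). \tag{3}$$

## 3. Clairvoyant Optimal Policy at High Service Levels

The two lemmas of this section are proved in the Appendix. Let $m=\mu\kappa^2/2$ and $\beta=1-\mu^2/4$.

**Lemma 1.** *For an instance in $\mathcal P(\mu,\kappa)$, the equation $\mathbb Ee^{\gamma X}=1$ has a unique positive root $\gamma$, and $\mu\le\gamma\le1/\kappa$. For $s\ge0$, the following hold.*

*(a) $\mathbb Ee^{\mu X/2}\le\beta$.*

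*(b) $e^{-\gamma(s+1)}\le\mathbb P(W>s)\le e^{-\gamma s}$. If $K\ge2(s+1)/m$, then $\mathbb P(\max_{k\le K}S_k>s)\ge\frac12e^{-\gamma(s+1)}$.*

*(c) $e^{-\gamma(s+1)}\le H(s)\le e^{-\gamma(s-1)}$. Also $|s^*-L/\gamma|\le1$, $\ \mathbb EZ\le1+1/\mu$, and $s^*-\mathbb EZ\le g^*\le1+(L+1)/\gamma$.*

The next lemma turns an additive error in the inputs into a relative error in the stockout probability. Define the *distance* between two instances as $\|F_D-F_{D'}\|_\infty+\|F_U-F_{U'}\|_\infty$, where $F$ denotes a distribution function.

**Lemma 2.** *If two instances in $\mathcal P(\mu,\kappa)$ are at distance $\varepsilon$, then their tail functions satisfy*
$$|\log H(s)-\log H'(s)|\le C\varepsilon(1+s)\qquad(s\ge0).$$

## 4. The Tail Extrapolation Algorithm

### 4.1. Targets with a Safety Margin

By Lemma 2, there is a constant $C_1$ such that any two instances of $\mathcal P(\mu/2,\kappa/2)$ at distance $\varepsilon$ satisfy
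$$|\log H(s)-\log H'(s)|\le C_1L\varepsilon\qquad(0\le s\le1+2L/\mu). \tag{4}$$

Given $n$ demands and $n$ uncensored capacities, form the instance consisting of their two empirical distributions. If it lies in $\mathcal P(\mu/2,\kappa/2)$, let $\hat s$ be its optimal level and define
$$\sigma^{(n)}=\bar s\wedge(\hat s+a_n),\qquad a_n=\frac{2C_1^2L^2}{\mu n}.$$
Otherwise put $\sigma^{(n)}=\bar s$.

### 4.2. The Algorithm

Call period $t$ *revealing* if $q_t\ge1$. The output of such a period equals $U_t$. Set
$$k_0=\lceil4/m\rceil,\qquad \pi=\tfrac12e^{-2/\kappa},\qquad \rho=\frac{\pi}{8(k_0+1)}.$$
Divide time into epochs $j=0,1,\dots$ of lengths $N_j=2^{j+1}\lceil L\rceil$.

**Step 0 (Initialization).** Set $x_1=\sigma_0=\bar s$.

**Step 1 (Updating the target).** At the start of epoch $j\ge1$, let $n_j=\lceil\rho N_j\rceil$. If at least $n_j$ revealing periods have occurred, compute $\sigma_j=\sigma^{(n_j)}$ from the first $n_j$ of them. Otherwise set $\sigma_j=\bar s$.

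**Step 2 (Ordering).** Throughout epoch $j$, order $q_t=(\sigma_j-x_t)^+$ and salvage nothing.

The algorithm selects observations by the size of the order, which is fixed before $U_t$ and $D_t$ are drawn. The pairs observed in successive revealing periods are therefore i.i.d. copies of $(D,U)$. For the analysis, we extend this sequence by independent copies if it terminates.

## 5. Analysis of the Minimax Regret

**Theorem 1.**

*(a) Under Assumption 1, the tail extrapolation algorithm satisfies, for all $T\ge1$,*
$$R_T\le C\big(L\sqrt T+L^2\log(2+T/L)\big),\qquad C=(e^{1/\kappa}/\mu)^{O(1)}.$$

*(b) Let $\mu\le1/10$ and $\kappa\le1/40$. There is $C=C(\mu,\kappa,c)$ such that, if $L\ge C$ and $T\ge CL$, every informed policy satisfies*
$$\sup_{\mathcal P(\mu,\kappa)}R_T\ge\frac1C\big(L\sqrt T+L^2\log(T/L)\big).$$

The theorem follows from three propositions. In the first, $\sigma(t)$ is the algorithm's target in period $t$.

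**Proposition 1.** *The algorithm satisfies*
$$\sum_{t\le T}\big(\mathbb Eg(\sigma(t))-g^*\big)\le C\big(L\sqrt T+L^2\log(2+T/L)\big),$$
$$\sum_{t\le T}\big(\mathbb E\ell(z_t)-\mathbb Eg(\sigma(t))\big)\le CL^2\log(2+T/L).$$

**Proposition 2.** *Under the conditions of Theorem 1(b), every informed policy has $\sup R_T\ge L\sqrt T/C-CL^2$.*

**Proposition 3.** *Under the same conditions, every informed policy has $\sup R_T\ge (L^2/C)\log\big((T\wedge L^2)/L\big)-CL^2$.*

*Proof of Theorem 1.* The algorithm never salvages and has $z_T\le\bar s=x_1$. Its expected production cost is thus at most $cT\,\mathbb ED$, and Proposition 1 gives (a).

For (b), the inequality $\log x\le\sqrt x$ gives
$$L^2\log(T/L)\le L^2\log\big((T\wedge L^2)/L\big)+L\sqrt T.$$
Averaging Propositions 2 and 3 yields the claimed bound minus $CL^2$. This last term is absorbed when $T/L$ exceeds a large enough constant. ∎

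### 5.1. Building Blocks for the Upper Bound

**Lemma 3.** *With $n$ i.i.d. observations,*
$$\mathbb Eg(\sigma^{(n)})-g^*\le C\Big(\frac L{\sqrt n}+\frac{L^2}n\Big),\qquad \mathbb E\big[Be^{-\gamma\sigma^{(n)}}\big]\le C.$$

*Proof.* Let $\varepsilon$ be the distance between the empirical and true instances. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), applied to each distribution, gives $\mathbb P(\varepsilon>u)\le4e^{-nu^2/2}$. Hence $\mathbb E\varepsilon^2\le8/n$ and $\mathbb Ee^{n\varepsilon^2/4}\le5$.

Put $\eta=C_1L\varepsilon$ and $Y=e^{\eta-\mu a_n}$. Since $2\eta\le n\varepsilon^2/4+4C_1^2L^2/n$, the choice of $a_n$ gives
$$\mathbb EY^2\le5. \tag{5}$$

The empirical values of $\mathbb EX$ and $\mathbb EX^+$ are within $\varepsilon$ of the true ones. The empirical instance therefore falls outside $\mathcal P(\mu/2,\kappa/2)$ with probability at most $C/n$. On that event we use $g(\bar s)-g^*\le\bar s$ and $Be^{-\gamma\bar s}\le1$.

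Otherwise $\hat s\le1+2L/\mu$, and (4) gives
$$BH(s)\ge e^{-\eta}\quad(0\le s<\hat s),\qquad BH(s)\le e^{\eta}\quad(s\ge\hat s).$$
By Lemma 1(c), $|\hat s-s^*|\le2+\eta/\mu$ and $Be^{-\gamma\hat s}\le e^{\gamma+\eta}$. Thus $Be^{-\gamma\sigma^{(n)}}\le1+e^\gamma Y$, and (5) proves the second claim.

For the first claim we use the derivative $1-BH$ of $g$ in three cases.

- If $\sigma^{(n)}\ge s^*$, the excess cost is at most $a_n+(1-e^{-\eta})(2+\eta/\mu)\le a_n+C\eta$.
- If $\sigma^{(n)}<s^*$ and $\eta\le1$, then $\sigma^{(n)}=\hat s+a_n$, and the excess is at most $(e^\eta-1)(2+\eta/\mu)\le C\eta$.
- If $\sigma^{(n)}<s^*$ and $\eta>1$, the excess is at most $B\int_{\hat s+a_n}^\infty H\le CY\le C\eta Y$.

By (5) and Cauchy–Schwarz, both $\mathbb E\eta$ and $\mathbb E[\eta Y]$ are at most $CL/\sqrt n$. ∎

Let $\nu_j$ be the number of periods at the start of epoch $j$ with $x_t>\sigma_j$. Nothing is produced in these periods, and afterwards $x_t\le y_t\le\sigma_j$ for the rest of the epoch. Inventory never exceeds $\bar s$ and $\mathbb ED\ge\kappa$, so Wald's identity gives
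$$\mathbb E\nu_j\le(\bar s+1)/\kappa\le CL. \tag{6}$$

**Lemma 4.** *For $j\ge1$, the probability that fewer than $n_j$ revealing periods precede epoch $j$ is at most $CL/N_j$.*

*Proof.* By (6), $\mathbb P(\nu_{j-1}>N_{j-1}/2)\le CL/N_j$. Split the second half of epoch $j-1$ into complete blocks of $k_0+1$ periods. Call a block starting at $u$ successful if $\sum_{i=u}^{u+k-1}(D_i-U_i)>1$ for some $k\le k_0$.

Successes are independent, and each has probability at least $\pi$ by Lemma 1(b). If $\nu_{j-1}\le N_{j-1}/2$, a successful block has $x_{u+k}<\sigma_{j-1}-1$, so it contains a revealing period. The number of successes has mean at least $2\rho N_j-1$ and variance at most $N_j$. By Chebyshev's inequality, it is below $n_j$ with probability at most $C/N_j$. ∎

### 5.2. Proof of Proposition 1

The target $\sigma_j$ equals either $\sigma^{(n_j)}$ or $\bar s$. For $j\ge1$, Lemmas 3 and 4 therefore give
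$$N_j\big(\mathbb Eg(\sigma_j)-g^*\big)\le C\big(L\sqrt{N_j}+L^2\big),\qquad \mathbb E\big[Be^{-\gamma\sigma_j}\big]\le C. \tag{7}$$
For $j=0$, the two left sides are at most $CL^2$ and $1$. At most $C\log(2+T/L)$ epochs start by time $T$, and those with $j\ge1$ have $N_j\le2T$. Summing (7) proves the first inequality.

For the second inequality, we bound the two parts of $\ell(z)=z+Bz^-$. Let $E_j$ be the set of periods up to $T$ in epoch $j$.

*Inventory.* Let $t'$ be the period following the first $\nu_j$ periods of the epoch. This is a stopping time. For $t\ge t'$ in $E_j$, (3) gives
$$y_t\le\sigma_j-\max_{t'\le u\le t}S_{u,t}.$$
Given $\mathcal F_{t'}$, the maximum has the law of $\max_{k\le t-t'}S_k$. By Lemma 1(a), its mean is at least
$$\mathbb EW-\sum_{k>t-t'}\mathbb ES_k^+\ge\mathbb EW-C\beta^{t-t'}.$$
Before $t'$ we use $y_t\le\bar s$. With (6), this yields
$$\sum_{t\in E_j}\mathbb Ez_t\le|E_j|(\mathbb E\sigma_j-\mathbb EZ)+CL^2. \tag{8}$$

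*Backlog.* We have $y_1=\sigma(1)$ and $y_t\ge\sigma(t)\wedge(y_{t-1}-X_t)$. By induction,
$$y_t\ge\min_{u\le t}\big(\sigma(u)-S_{u,t}\big). \tag{9}$$
Consequently, for $t\in E_j$,
$$z_t^-\le\Big(D_t+\max_{u\in E_j,\,u\le t}S_{u,t}-\sigma_j\Big)^++\sum_{i<j}\sum_{u\in E_i}(1+S_{u,t}-\sigma_i)^+ .$$
The first term has mean at most $\mathbb E\int_{\sigma_j}^\infty H$.

For the other terms, put $\psi_k(s)=\mathbb E(1+S_k-s)^+$. Applying $x^+\le e^{vx}/v$ with $v=\gamma$ and with $v=\mu/2$ gives
$$\psi_k(s)\le C\min\{e^{-\gamma s},\beta^k\}\qquad(s\ge0).$$
At most $k$ pairs $(u,u+k)$ have $u\in E_i$ and $u+k$ in a later epoch. Let $K=\lceil8L/\mu^2\rceil$. By (7), the total contribution of epoch $i$ to these other terms, multiplied by $B$, is at most
$$B\sum_{k\ge1}k\,\mathbb E\psi_k(\sigma_i)\le CK^2\,\mathbb E\big[Be^{-\gamma\sigma_i}\big]+CB\sum_{k>K}k\beta^k\le CL^2 .$$
Combining these bounds with (8) and (1) leaves an error of at most $CL^2$ per epoch. ∎

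**Remark 1.** If $x_1\in[0,\bar s]$ is prescribed, the minimum in (9) gains the term $x_1+U_1-S_{1,t}$, the inventory under nonstop production. The bound in Theorem 1(a) then increases by at most $c\bar s+C$ plus the backlogging cost of nonstop production. No policy, even a clairvoyant one, can avoid that backlogging cost.

### 5.3. Building Blocks for the Lower Bound

For $\lambda\in[1,2]$, let $p=1/(1+e^\lambda)$ and consider the instance
$$D=\tfrac12,\qquad \mathbb P(U=\tfrac14)=p,\qquad \mathbb P(U=\tfrac34)=1-p.$$
Put $d=1-2p=\tanh(\lambda/2)$. Since $d>0.46$ and $p>0.11$, these instances belong to $\mathcal P(1/10,1/40)$.

In the proofs of Lemmas 5–6 and Propositions 2–3 we measure inventory in units of $1/4$, which multiplies $\ell$ by four. Every informed policy then satisfies
$$z_t=z_{t-1}-\xi_t-I_t,\qquad I_t\ge0,\qquad z_0\in[0,4\bar s].$$
Here the $\xi_t\in\{-1,1\}$ are i.i.d. with $\mathbb P(\xi_t=1)=p$. The *waste* $I_t$ is the capacity left unused plus the stock salvaged.

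The shortfall is geometric, with $\mathbb P(W\ge j)=e^{-\lambda j}$ for integers $j\ge0$. Let $G(z)=\mathbb E\ell(z-W)$. This function is linear between integers, and at integers
$$G(j)-G(j-1)=1-e^{L-\lambda j^+}. \tag{10}$$
Its minimum $G^*=4g^*$ is attained at $j^*=\lfloor L/\lambda\rfloor$. Write $\Delta_\lambda(j)=G(j)-G^*$ and define
$$r_t(\lambda)=\int_{z_t}^{z_t+I_t}\Delta_\lambda(\lfloor u\rfloor)\,du+(z_t-L-1)^+\ \ge0 .$$
The integral charges each wasted unit the excess cost of the base-stock level at which it is wasted.

**Lemma 5.** *Let $T>\lceil10L\rceil$. For every informed policy there is a second informed policy, not depending on $\lambda$, whose path has the following properties for all $\lambda\in[1,2]$.*

*(a) $\mathbb P_\lambda(z_n<-x)\le e^{-x}$ for $n\le T$ and $x\ge0$.*

*(b) $\sum_{t=2}^{T-1}\mathbb E_\lambda r_t(\lambda)\le8R_T(\lambda)+CL^2$, where $R_T(\lambda)$ is the regret of the original policy.*

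*Proof. Step 1: preventing a final run-down of stock.* Let $K=\lceil10L\rceil$. Put $k_t=0$ for $t<T-K$ and $k_t=2L$ otherwise. Define $\zeta_0=0$ and $\zeta_t=k_t\wedge(\zeta_{t-1}-\xi_t)$, so that
$$\zeta_t=\min_{0\le u\le t}\big(k_u-\xi_{u+1}-\dots-\xi_t\big).$$
Replace $z_t$ by $z_t\vee\zeta_t$. The maximum of two feasible paths is feasible, and $\ell(z_t\vee\zeta_t)\le\ell(z_t)+k_t$. The total of the $\ell$ terms thus rises by at most $CL^2$. From now on $z_t$ denotes the new path, which is bounded for each $t$.

Part (a) holds because $-\zeta_n$ is stochastically at most $W$. Also $\mathbb Ee^{\xi/2}\le0.9$ and $0.9^K\le1/B$, so
$$\mathbb Ee^{-z_T/2}\le\sum_{u=0}^Te^{-k_u/2}\,0.9^{\,T-u}\le20/B. \tag{11}$$

*Step 2: two potentials.* The memoryless property gives $G(j)=(1-e^{-\lambda})\ell(j)+e^{-\lambda}G(j-1)$. Equivalently,
$$(1-p)\Delta_\lambda(j)-p\Delta_\lambda(j-1)=d\,(\ell(j)-G^*). \tag{12}$$
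Let $V$ be continuous, with $V(j^*)=0$ and slope $-\Delta_\lambda(j)/d$ on each interval $(j,j+1)$. Both $V$ and $V^+$ are nonincreasing. We claim that for all real $z$,
$$\ell(z)-G^*=V(z)-\mathbb EV(z-\xi), \tag{13}$$
$$\ell(z)-G^*\ge V^+(z)-\mathbb EV^+(z-\xi)+(z-j^*-1)^+. \tag{14}$$

All terms are linear between integers, so it suffices to check integers. There (13) is (12). For $z\le j^*$, (14) reduces to (13), since $V^+=V$ up to $j^*+1$. For $z\ge j^*+1$, the $V^+$ terms vanish. Then (14) follows from $\ell(j^*+1)\ge G^*$, which is a consequence of (12) at $j=j^*+1$.

*Step 3: boundary terms.* By (10), $\Delta_\lambda(j)\le j-j^*$ for $j\ge j^*$. Since $z_1\le CL$, this gives $V(z_1)\ge-CL^2$.

For $j<j^*$, (10) gives $\Delta_\lambda(j)\le B\sum_{i>j}e^{-i/2}$. Hence $V(z)\le V^+(z)\le CBe^{-z/2}$ for all $z$, and (11) gives $\mathbb EV^+(z_T)\le C$.

*Step 4: summation.* Since $z_t-\xi_{t+1}=z_{t+1}+I_{t+1}$, for $F=V$ or $F=V^+$ we have
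$$\sum_{t=1}^{T-1}\big[F(z_t)-F(z_t-\xi_{t+1})\big]=F(z_1)-F(z_T)+\sum_{t=2}^T\big[F(z_t)-F(z_t+I_t)\big].$$
Each term in the last sum is nonnegative. For $F=V$, it is at least the integral in $r_t(\lambda)$, because $d\le1$.

Evaluate (13) and (14) at $z_t$, add them, take expectations and sum over $t<T$. Using Step 3 and $j^*\le L$, we obtain
$$2\sum_{t<T}\big(\mathbb E\ell(z_t)-G^*\big)\ge\sum_{t=2}^{T-1}\mathbb Er_t(\lambda)-CL^2 .$$
Step 1 and (2) now give (b). ∎

For the second policy, define $Q_n(\lambda)=\sum_{t=n+1}^{2n}\mathbb E_\lambda r_t(\lambda)$. In such a block, a policy must either waste order $n$ units or accumulate them. The next lemma shows that either choice is costly in one of two nearby instances.

**Lemma 6.** *Let $L$ be large, $20(L+1)\le n<T/2$, and $1\le\lambda-\delta<\lambda\le2$. Suppose that*
$$\Delta_\lambda(j)+e^{-2-n\delta^2}\Delta_{\lambda-\delta}(j)\ge\omega>0\quad\text{for all integers }j.$$
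*Then $Q_n(\lambda)+Q_n(\lambda-\delta)\ge\min\{n\omega/20,\ n^2/400\}$.*

*Proof.* Let $d=\tanh(\lambda/2)$, and let $A$ be the event that
$$\sum_{t=1}^{2n}(\xi_t+d)\ge-4\sqrt n,\qquad\sum_{t=n+1}^{2n}\xi_t\le-0.4n,\qquad z_n\ge-0.1n.$$
Chebyshev's inequality and Lemma 5(a) give $\mathbb P_\lambda(A)\ge1/2$ for large $L$.

A step takes the value $\xi$ with probability $e^{-\lambda\xi/2}/(2\cosh(\lambda/2))$. The function $\log\cosh(\lambda/2)$ has derivative $d/2$ and second derivative at most $1/4$. On $A$, the likelihood ratio $\Lambda$ of $\lambda-\delta$ to $\lambda$ over $2n$ periods therefore satisfies
$$\log\Lambda\ge\frac\delta2\sum_{t=1}^{2n}(\xi_t+d)-\frac{n\delta^2}4\ge-2\delta\sqrt n-\frac{n\delta^2}4\ge-2-n\delta^2.$$
It follows that
$$Q_n(\lambda)+Q_n(\lambda-\delta)\ge\mathbb E_\lambda\Big[\mathbf 1_A\sum_{t=n+1}^{2n}\big(r_t(\lambda)+e^{-2-n\delta^2}r_t(\lambda-\delta)\big)\Big].$$

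Consider a path in $A$. If $z_{2n}\le0.2n$, the waste in the block is
$$z_n-z_{2n}-\sum_{t=n+1}^{2n}\xi_t\ge0.1n,$$
and the integrals contribute at least $0.1n\omega$.

If $z_{2n}>0.2n$, then $z_t\ge0.1n$ in at least $0.1n$ periods of the block, because $z_t$ rises by at most one per period. The terms $(z_t-L-1)^+$ then contribute at least $n^2/200$. ∎

### 5.4. Proof of Proposition 2

Let $n=\lfloor(T-1)/2\rfloor$. Lemma 5 gives $R_T\ge-CL^2$, which settles the case $n<L^2$. Otherwise put
$$k=\lceil2L/3\rceil,\qquad\delta=n^{-1/2},\qquad\lambda=L/k+\delta/2.$$
For large $L$, both $\lambda$ and $\lambda-\delta$ lie in $[1,2]$, and $k\delta\le1$. By (10) and convexity,
$$\Delta_\lambda(j)\ge1-e^{-k\delta/2}\ge k\delta/4\quad(j\ge k),$$
$$\Delta_{\lambda-\delta}(j)\ge e^{k\delta/2}-1\ge k\delta/2\quad(j<k).$$
Lemma 6 applies with $\omega=e^{-3}k\delta/4$ and gives $Q_n(\lambda)+Q_n(\lambda-\delta)\ge L\sqrt T/C$. Lemma 5(b) completes the proof. ∎

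### 5.5. Proof of Proposition 3

Here we compare instances that are many standard errors apart. Confusing them is exponentially unlikely, but the cost of understocking grows at a faster exponential rate.

Let $20(L+1)\le n<T/2$ and $\lambda\in[3/2,2]$. Put
$$\delta=\frac L{16n},\qquad w=L\delta,\qquad\lambda'=\lambda-\delta.$$
Then $\lambda'\ge1$, $n\delta^2=w/16$ and $L/\lambda'-L/\lambda\ge w/4$.

If $j\ge L/\lambda+w/8$, summing (10) gives
$$\Delta_\lambda(j)\ge j-j^*-(1-e^{-1})^{-1}\ge w/8-2.$$
Otherwise $j\le L/\lambda'-w/8$, and (10) gives
$$\Delta_{\lambda'}(j)\ge e^{L-\lambda'(j+1)^+}-1\ge e^{w/8-2}-1 .$$

For all $w$ above an absolute constant $w_0$, both $w/8-2$ and $e^{-2-w/16}(e^{w/8-2}-1)$ are at least $w/16$. So if $n\le L^2/(16w_0)$, Lemma 6 applies with $n\omega=L^2/256$, and
$$Q_n(\lambda)+Q_n(\lambda-\delta)\ge L^2/C.$$
Integrating over $\lambda\in[3/2,2]$ yields $\int_1^2Q_n(\lambda)\,d\lambda\ge L^2/C$.

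At least $\log_2((T\wedge L^2)/L)-C$ powers of two satisfy our conditions on $n$, and their blocks $(n,2n]$ are disjoint. Sum over these blocks and integrate Lemma 5(b) over $\lambda\in[1,2]$. The claimed bound then holds for the average of $R_T(\lambda)$, and hence for its supremum. ∎

**Remark 2 (Continuous distributions).** Theorem 1(b) remains true for instances with densities. In the original units, add independent uniform noise on $[0,\epsilon]$ to each demand, and subtract such noise from each capacity. For small $\epsilon$ the instances stay in the class.

The levels $y_t$ of any policy for the perturbed system are feasible in the unperturbed one, with the noise treated as randomization. Each $\ell$ term changes by at most $b\epsilon$. By Lemma 1(a), the mean absolute change in $Z$ is at most $(2k+1)\epsilon+C\beta^k$ for every $k$. So $g^*$ converges as $\epsilon\to0$, uniformly in $\lambda$. Our proof bounds the right side of (2), and that bound therefore transfers for small $\epsilon$.

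## 6. Limits of Gradient Feedback and of Weakly Binding Capacity

### 6.1. Cycle-Gradient Policies

Let $W_1=0$ and $W_t=(W_{t-1}+X_t)^+$, so that $W_t=\max_{u\le t}S_{u,t}$. A production cycle starts whenever $W_t=0$.

A *cycle-gradient policy* keeps a virtual target $v(t)\ge0$ that is constant on each cycle. It sets $x_1=v(1)\le\bar s$ and
$$y_t=v(t)\wedge(x_t+U_t).$$
The target of a cycle is an arbitrary, possibly randomized, function of two inputs: the lengths of the completed cycles, and their virtual stockout indicators $\mathbf 1\{D_u+W_u>v(u)\}$.

These inputs determine the cycle gradient in equation (4) and Lemma 4 of CSD. So DRC, run with that gradient and any step sizes based on these inputs, is a cycle-gradient policy.

**Theorem 2.** *Suppose that $(D,U)$ and $(D/4,U/4)$ both belong to $\mathcal P(\mu,\kappa)$. There is $C=C(\mu,\kappa,c)$ such that, if $L\ge C$ and $CL\le T\le B/(CL)$, every cycle-gradient policy has $R_T\ge LT/C$ on at least one of the two instances.*

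At the largest such horizon, $R_T/\sqrt T$ is at least of order $\sqrt{BL}$. Theorem 1 achieves order $L$ there.

*Proof.* Let $\gamma$ and $g^*$ refer to $(D,U)$, and put $M=L/(2\gamma)$. Choose an integer $K\le CL$ with
$$K\ge2(M+2)/m,\qquad B\sum_{k>K}\beta^k\le1/20.$$
We may assume $T\ge20(K+1)$. Suppose that $R_T\le LT$ on $(D,U)$. By (2), the total expected backlog there satisfies
$$\Phi:=\sum_{t<T}\mathbb Ez_t^-\le CLT/B.$$

*Virtual stockouts are unlikely.* Let $\tau$ be the first period with a virtual stockout. Applying (3) from the start of its cycle gives $z_\tau<0$. Hence $z_{\tau+1}^-\ge(D_{\tau+1}-U_{\tau+1})^+$, and so $\kappa\,\mathbb P(\tau\le T-2)\le\Phi$. The upper limit on $T$ makes this probability at most $1/20$.

*Low targets are rare.* Let $N$ count the periods $t\le T-K-1$ with $v(t)<M$. Apply (3) and Lemma 1(b) with $s=M+1$. With conditional probability at least $B^{-1/2}/C$, such a period is followed within $K$ periods by a backlog of at least one. Thus $B^{-1/2}\,\mathbb EN\le CK\Phi$. For large $L$,
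$$(K+1)\,\mathbb EN\le CL^3T/\sqrt B\le T/20 .$$

*The smaller instance is overstocked.* Drive $(D/4,U/4)$ by the same random variables. Its cycles are the same, and it has no virtual stockout before $\tau$. The two sequences of targets therefore agree through period $\tau$. Up to that time, its inventory is
$$y_t=\min_{u\le t}\big(v(u)-S_{u,t}/4\big).$$

Call a period $t\le T-K-1$ good if three conditions hold:

- $\tau>T-2$;
- $v(u)\ge M$ for all periods $u\in[t-K,t]$;
- $S_{u,t}\le-4M$ for all $u<t-K$.

The second condition fails for at most $(K+1)N$ periods. The third fails with probability at most $\sum_{k>K}e^{2\mu M}\beta^k\le1/20$, by Lemma 1(a). So the expected number of good periods is at least $0.8T$.

In a good period, $y_t\ge M-W_t/4$. The smaller instance thus has $\sum_{t<T}\mathbb E\ell(z_t)\ge0.8MT-CT$. Its optimal holding and backlogging cost per period is $g^*/4\le M/2+C$. By (2), its regret is at least $0.3MT-CT-CL$. This is at least $LT/C$ for large $L$, since $M\ge\kappa L/2$. ∎

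### 6.2. How Much the Capacity Must Bind

**Theorem 3.** *Fix $\mu\le1/4$, $c\ge0$ and $a\ge1$. Put $\kappa=a/L$, $M=\lceil40a\rceil$ and $T=\lfloor B^{1/(2M+2)}\rfloor$. Then $R_T^*\ge T$ for all sufficiently large $B$.*

*Proof.* Let $U$ be $0$ or $1$ with equal probability. In instance 0, the demand is $4\kappa$. In instance 1, it is $1$ with probability $1/(4T)$ and $4\kappa$ otherwise. Both instances lie in $\mathcal P(\mu,\kappa)$ for large $B$.

In instance 0, for large $B$,
$$\mathbb Ee^{X/(8\kappa)}=\tfrac12e^{1/2}\big(1+e^{-1/(8\kappa)}\big)<1.$$
Hence $\gamma\ge1/(8\kappa)$, and Lemma 1(b) gives $g^*\le g(4\kappa+L/\gamma)\le(L+1)/\gamma\le9a$. In instance 1, $g^*\le1+(L+1)/\mu$.

Call a period $t<T$ low if $y_t<M$. Suppose first that the expected number of low periods in instance 0 is at most $T/2$. Then (2) gives, for large $B$,
$$R_T\ge39a(T/2-1)-9aT-c\bar s\ge T .$$

Otherwise consider instance 1. With probability at least $3/4$, independently of the capacities and the randomization, no demand up to time $T$ equals $1$. The two runs then coincide. So for large $B$, the expected number of low periods $t\le T-M-2$ in instance 1 is at least $T/4$.

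With conditional probability $(8T)^{-M-1}$, such a period is followed by $M+1$ periods with $D=1$ and $U=0$. This forces $z_{t+M+1}<-1$. Since $T^{M+1}\le\sqrt B$, the expected backlogging cost is at least
$$b\,8^{-M-1}B^{-1/2}\,T/4.$$
For large $B$ this exceeds $Tg^*+c\bar s+T$, and (2) completes the proof. ∎

**Corollary 1.** *Fix $\mu\le1/4$ and $c$. Let $B\to\infty$, with $\kappa=\kappa(B)$ such that $\mathcal P(\mu,\kappa)$ is nonempty. Then $\sup_TR_T^*/\sqrt T\le B^{o(1)}$ if and only if $\kappa L\to\infty$.*

*Proof.* Theorem 1(a) bounds the supremum by $(e^{1/\kappa}/\mu)^{O(1)}L^2$, which is $B^{o(1)}$ when $\kappa L\to\infty$. Otherwise $\kappa\le a/L$ along a subsequence, for some $a\ge1$. The class then contains $\mathcal P(\mu,a/L)$, and Theorem 3 bounds the supremum below by a positive power of $B$. ∎

## 7. Concluding Remark

With bounded i.i.d. inputs and a capacity that binds, the linear dependence on $b/h$ in the bound of CSD can be reduced to a logarithmic one, and no further. The lower bound allows the firm to see every capacity in advance, while the upper bound uses censored output and no salvage. On this class, censoring and the absence of salvage therefore cost at most a constant factor, uniformly over high service levels.

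Our results concern orders of growth. The constants are large, and we have not studied their sharp dependence on $\mu$ and $\kappa$ or the cost of computing the empirical target. We also leave open whether the same rate is attainable without knowledge of $\mu$ and $\kappa$.

## Appendix: Proofs for Section 3

*Proof of Lemma 1.* The bounds on $\gamma$ and parts (a) and (b) use only
$$|X|\le1,\qquad\mathbb EX\le-\mu,\qquad\mathbb EX^+\ge\kappa. \tag{A1}$$

The function $\varphi(v)=\mathbb Ee^{vX}$ is strictly convex, has negative slope at zero and tends to infinity. So $\gamma$ exists and is unique. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives (a). It also gives $\varphi(\mu)\le1$, whence $\gamma\ge\mu$. Moreover $1=\varphi(\gamma)\ge\gamma\,\mathbb EX^+\ge\gamma\kappa$.

Since $\varphi''\ge\mathbb E(X^+)^2\ge\kappa^2$ on $[0,\gamma]$,
$$\gamma\varphi'(\gamma)=\int_0^\gamma v\varphi''(v)\,dv\ge\kappa^2\gamma^2/2 .$$
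Let $\tilde{\mathbb P}$ tilt the law of each step by the density $e^{\gamma X}$. The tilted drift is $\varphi'(\gamma)\ge m$.

Put $\tau=\min\{k:S_k>s\}$. Then $s<S_\tau\le s+1$, and Wald's identity gives
$$\sum_{k\ge0}\mathbb E\big[e^{\gamma S_k};\tau>k\big]=\tilde{\mathbb E}\tau\le(s+1)/m. \tag{A2}$$
Part (b) follows from $\mathbb P(\tau\le K)=\tilde{\mathbb E}[e^{-\gamma S_\tau};\tau\le K]$. Let $K\to\infty$ for the first claim, and use Markov's inequality for the second.

Since $W\le Z\le W+1$, part (b) gives the bounds on $H$, and these give the bounds on $s^*$ and $\mathbb EZ$. Finally, (1) gives $s^*-\mathbb EZ\le g^*\le g(1+L/\gamma)\le1+(L+1)/\gamma$. ∎

*Proof of Lemma 2.* We use one elementary fact. If two distribution functions differ by at most $\varepsilon$, then a monotone function with values in $[0,M]$ has expectations under them that differ by at most $M\varepsilon$.

Consider two step laws that satisfy (A1) and whose distribution functions differ by at most $\varepsilon$. Let $f_1,f_2$ be the tail functions of their suprema, labeled so that the roots satisfy $\gamma_1\le\gamma_2$. Then $f_i(z)=1$ for $z<0$, and $f_i(z)=\mathbb E_if_i(z-X)$ for $z\ge0$.

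The difference $\phi=f_2-f_1$ vanishes for $z<0$. For $z\ge0$ it satisfies
$$\phi(z)=\mathbb E_1\phi(z-X)+\chi(z),\qquad \chi(z)=\mathbb E_2f_2(z-X)-\mathbb E_1f_2(z-X).$$
The elementary fact and Lemma 1(b) give
$$|\chi(z)|\le\varepsilon f_2(z-1)\le\varepsilon e^{-\gamma_1(z-1)}.$$

Iterate the equation from $z=s$. The remainder $\mathbb E_1[\phi(s-S_k);\tau>k]$ tends to zero, because $S_k\to-\infty$ and $\phi$ is bounded and vanishes at infinity. By (A2) and Lemma 1(b),
$$|\phi(s)|\le\sum_{k\ge0}\mathbb E_1\big[|\chi(s-S_k)|;\tau>k\big]\le\varepsilon e^{-\gamma_1(s-1)}\frac{s+1}m\le\Gamma\varepsilon\,\big(f_1(s)\vee f_2(s)\big), \tag{A3}$$
where $\Gamma=e^{2/\kappa}(s+1)/m$.

The step laws of the two given instances have distribution functions within $\varepsilon$ of each other. Join them by $N+1$ equally spaced mixtures, all of which satisfy (A1). Apply (A3) to consecutive mixtures. The shortfall tails $f,f'$ of the two instances then satisfy
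$$|\log f(s)-\log f'(s)|\le\lim_{N\to\infty}-N\log(1-\Gamma\varepsilon/N)=\Gamma\varepsilon .$$
The same bound holds at every argument below $s$.

Finally, the elementary fact and $f(s-1)\le e^{2/\kappa}H(s)$ give
$$H'(s)=\mathbb Ef'(s-D')\le e^{\Gamma\varepsilon}\,\mathbb Ef(s-D')\le e^{\Gamma\varepsilon}\big(1+e^{2/\kappa}\varepsilon\big)H(s).$$
Exchanging the two instances completes the proof. ∎
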